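# A finite-sample false discovery rate bound for Benjamini–Hochberg variable selection under well-conditioned designs

Claude

*Autonomous unpublished manuscript*

**Abstract** The Benjamini–Hochberg (BH) procedure is often applied to the two-sided tests of regression coefficients, although correlation can make it exceed its nominal false discovery rate (FDR). This paper studies the unmodified procedure at a level $\alpha\le 1/2$ in a Gaussian linear model with $p$ predictors, of which $m_0$ are null and $m_1$ are active. The correlation matrix $\Sigma$ of the least squares estimator has its eigenvalues in $[1/\kappa,\kappa]$. The error variance is known, or is estimated with at least a constant multiple of $\log^3(p/\alpha)$ degrees of freedom. We prove that the FDR is at most $(\alpha/p)\{m_0+K_\kappa\|\Sigma-I\|^2(m_1+1)^{1-\gamma}\}$, where $\gamma>0$ is absolute. Hence the FDR is at most $\alpha$, with no error term, once $m_1$ exceeds a constant that depends only on $\kappa$. In a dimension-free neighborhood of the orthogonal designs, one active predictor suffices.

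**Keywords** variable selection, false discovery rate, Benjamini–Hochberg procedure, two-sided tests, linear regression

**MSC(2020)** 62J15, 62J05

## 1 Introduction

Consider the linear model
$$
\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2I_n), \tag{1.1}
$$
where $\boldsymbol X$ is an $n\times p$ matrix of rank $p$. A simple way to select variables is to test each hypothesis $\beta_j=0$ against a two-sided alternative and apply the procedure of Benjamini and Hochberg [2] at level $\alpha$. Zhang, Cheng, Zhang and Zheng [18] related this rule to the adaptive LASSO. Their Theorem 2.1 states that its FDR tends to $m_0\alpha/p$ when $p$ is fixed and $n^{-1}\boldsymbol X^{\mathrm T}\boldsymbol X$ has a diagonal limit, where $m_0$ counts the zero coefficients. They left correlated designs for future work.

Benjamini and Yekutieli [3] proved FDR control under positive regression dependence, and control up to the factor $\sum_{k\le p}1/k$ in general. Two-sided tests in a correlated design usually lack this positive dependence. Dobriban [7] showed that BH can in fact exceed its level for two-sided Gaussian tests, and Lei [10] showed that this happens at every level and by an unbounded factor. Exact control is available if one changes the procedure, for example by knockoffs [1], conditional calibration [8] or covariance-based adjustment of the $p$-values [13].

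For the unmodified procedure, asymptotic results under weak dependence include [5, 15]. Sun [16] expanded the limiting FDR in a factor model with small loadings. Ghosh and Sarkar [9] gave finite-sample bounds in terms of conditional variances. Wei [17] obtained a dimension-free bound for arbitrary correlation, and Shang and Guo [14] obtained one for slowly decaying correlation. These bounds allow the FDR to exceed $\alpha$. The closest exact results are those of Zhang [19], who proved the two-sided Simes inequality in several settings, including many tests with a covariance graph of bounded degree. They concern only the case $\boldsymbol\beta=0$.

This paper replaces the diagonal limit in [18] by a bound $\kappa$ on the condition number of $\boldsymbol X^{\mathrm T}\boldsymbol X$. We take $\alpha\le1/2$ and, if $\sigma$ is estimated, $n-p$ at least a constant multiple of $\log^3(p/\alpha)$. The excess of the FDR over $m_0\alpha/p$, measured in units of $\alpha/p$, is then sublinear in the number $m_1$ of active predictors, uniformly in $n$, $p$, $\alpha$ and $\boldsymbol\beta$. Since $\alpha-m_0\alpha/p=m_1\alpha/p$, exact control at level $\alpha$ follows when $m_1\ge m^*(\kappa)$. The correlations need not be sparse, decaying or of any given sign, and the nonzero coefficients may have any sizes and signs. To our knowledge, no earlier result gives exact control for the unmodified two-sided procedure on a class of correlated designs defined by eigenvalue bounds alone.

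Section 2 states the main theorem and derives it from a Gaussian inequality. Section 3 proves that inequality. Section 4 lists the remaining limitations.

## 2 The BH selection procedure in linear models

### 2.1 Motivation

Throughout, $p\ge2$ and $0<\alpha\le1/2$. Let $\mathcal A=\{j:\beta_j\ne0\}$ and $\mathcal N=\{j:\beta_j=0\}$, with sizes $m_1$ and $m_0$. Let $\tilde{\boldsymbol\beta}$ be the least squares estimator and put
$$
Z_j=\frac{\tilde\beta_j}{\sigma\sqrt{((\boldsymbol X^{\mathrm T}\boldsymbol X)^{-1})_{jj}}}.
$$
Then $Z\sim N(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix and $\mu_j=0$ exactly on $\mathcal N$. Our condition on the design is
$$
\kappa^{-1}I\preceq\Sigma\preceq\kappa I. \tag{2.1}
$$
It holds if $\boldsymbol X^{\mathrm T}\boldsymbol X$ has condition number at most $\kappa$ after some rescaling of the columns. Write $\delta=\|\Sigma-I\|$ for the operator norm, so that $\delta\le\kappa$. The Euclidean norm of a vector is $|\cdot|$. The letters $K$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

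Let $\nu=n-p$, let $\hat\sigma^2$ be the residual mean square, and put $s=\hat\sigma/\sigma$. Let $\Pi(x)=2\{1-\Phi(x)\}$, and let $\Pi_\nu$ be the two-sided tail of the $t_\nu$ distribution. The $p$-values are $P_j=\Pi_\nu(|Z_j|/s)$, or $P_j=\Pi(|Z_j|)$ if $\sigma$ is known. The BH selection procedure finds the largest $k$ with $P_{(k)}\le k\alpha/p$ and selects the set $\hat{\mathcal A}$ of the $k$ smallest $p$-values. If there is no such $k$, it selects nothing. Its FDR is $\mathrm E\{|\hat{\mathcal A}\cap\mathcal N|/(|\hat{\mathcal A}|\vee1)\}$.

Let $R_i$ be the number of selections when $P_i$ is replaced by zero. The standard leave-one-out identity (see [3]) is
$$
\mathrm{FDR}=\sum_{i\in\mathcal N}\mathrm E\,\frac{\mathbf 1\{P_i\le\alpha R_i/p\}}{R_i}. \tag{2.2}
$$
The classical argument needs $R_i$ to increase stochastically with $|Z_i|$ for each null $i$. We allow this to fail and bound the total failure over all $i$.

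Fix $a\in(0,p]$. Call positive numbers $y$ and $z_1\ge\dots\ge z_p$ *admissible* if
$$
\frac12\le\frac{\Pi(y)}{a\alpha/p}\le\frac32,\qquad \frac12\le\frac{\Pi(z_k)}{k\alpha/p}\le\frac32\quad(1\le k\le p).
$$
For $x\in\mathbb R^{p-1}$ define
$$
N_k(x)=\#\{j:|x_j|\ge z_k\},\qquad R(x)=\max\{k\le p:N_k(x)+1\ge k\},\qquad \psi_a(k)=\min(1,a/k).
$$
With $a$ and the $z_k$ held fixed, put
$$
\Gamma_i(y)=\mathrm E\{\psi_a(R(Z_{-i}))\mid |Z_i|=y\},\qquad i\in\mathcal N.
$$
Positive regression dependence would give $\Gamma_i'\le0$. The following substitute is proved in Section 3.

**Proposition 2.1.** *Put $\epsilon=1/250$, $b=\max(1,1/a)$ and $M=m_1+2+\log b$. Under (2.1), for admissible $y,z_1,\dots,z_p$,*
$$
D:=\frac1y\sum_{i\in\mathcal N}\Gamma_i'(y)\le K\delta^2(a\wedge1)\big\{b^{1/16}M^{1-\epsilon}e^{-ca/M}+p^{-1}\big\}.
$$

### 2.2 The FDR under well-conditioned designs

**Theorem 2.1.** *Let $\gamma=1/300$. There are an absolute constant $A$ and, for each $\kappa\ge1$, a constant $K_\kappa$ with the following property. Assume (1.1) and (2.1), with $p\ge2$ and $0<\alpha\le1/2$. Assume also that $\sigma$ is known or that $n-p\ge A\log^3(p/\alpha)$. Then, for every $\boldsymbol\beta\in\mathbb R^p$, the BH selection procedure at level $\alpha$ satisfies*
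$$
\mathrm{FDR}\le\frac\alpha p\Big\{m_0+K_\kappa\,\delta^2\,(m_1+1)^{1-\gamma}\Big\}. \tag{2.3}
$$

*Proof.* We treat estimated $\sigma$. For known $\sigma$, put $s=1$, use the normal Mills inequality, and omit everything that concerns $Q$ below.

Fix $i\in\mathcal N$. As in [8], we condition on $Q=Z_i^2+\nu s^2\sim\chi^2_{\nu+1}$, which is independent of $Z_i/s$. Define $x(a)$ by $\Pi_\nu(x(a))=a\alpha/p$. Given $Q$ and $pP_i/\alpha=a$, we have
$$
s^2=\frac{Q}{\nu+x(a)^2},\qquad |Z_i|=y:=s\,x(a),
$$
and $R_i=R(Z_{-i})$ with thresholds $z_k=s\,x(k)$. The residual of $Z_{-i}$ after regression on $Z_i$ is independent of $(Z_i,s)$.

Let $F_i(a,a')=\mathrm E\{\psi_a(R_i)\mid pP_i/\alpha=a',\,Q\}$. Since $\partial_a\psi_a(k)=\mathbf 1\{a<k\}/k$, the $i$th term of (2.2), given $Q$, equals
$$
\frac\alpha p\int_0^p\partial_1F_i(a,a)\,da=\frac\alpha p\Big\{1-\int_0^p\partial_2F_i(a,a)\,da\Big\}.
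$$
Increasing $a'$ increases $s$, which raises all thresholds and can only increase $\psi_a(R_i)$. Hence $-\partial_2F_i(a,a)\le\Gamma_i'(y)\,|dy/da|$. The Mills inequality $\Pi_\nu(x)/|\Pi_\nu'(x)|\le(\nu+x^2)/(\nu x)$ gives
$$
y\Big|\frac{dy}{da}\Big|=\frac{Q\nu\, x(a)\,|x'(a)|}{\{\nu+x(a)^2\}^2}\le\frac{s^2}{a}.
$$
The law of $Q$ does not depend on $i$. Summing over $i$, we obtain
$$
\mathrm{FDR}\le\frac\alpha p\Big\{m_0+\mathrm E_Q\int_0^p s^2D_+\,\frac{da}a\Big\}. \tag{2.4}
$$

We next check admissibility. Put $\ell=\log(p/\alpha)$ and let $\vartheta$ be a small absolute constant. Then
$$
\mathrm P(|\chi^2_\nu/\nu-1|>\vartheta/\ell)\le2\exp(-A\vartheta^2\ell/8),
$$
and the same holds with $\nu+1$ in place of $\nu$. For $x\le\sqrt{5\ell}$ we have $\Pi(x)\ge e^{-O(\ell)}$, and multiplying $x$ by $1+O(\vartheta/\ell)$ multiplies $\Pi(x)$ by $1+O(\vartheta)$. Since $\Pi_\nu(x)=\mathrm E\,\Pi(x\sqrt{\chi^2_\nu/\nu})$, a large $A$ gives $\Pi_\nu(x)/\Pi(x)=1+O(\vartheta)$ on this range.

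For $a\ge1/p$ we have $a\alpha/p\ge e^{-2\ell}$, so $x(a)\le\sqrt{5\ell}$. Thus, outside an event for $Q$ of probability at most $2p^{-4}$, we have $s^2=1+O(\vartheta/\ell)$ and the numbers $y,z_1,\dots,z_p$ are admissible for all $a\in[1/p,p]$.

On the exceptional event, and for $a<1/p$, a crude bound suffices. The function $\Gamma_i$ extends to a smooth even function. Differentiating the conditional Gaussian density twice gives $|\Gamma_i''|\le K\delta^2(a\wedge1)$, so $D\le Kp\delta^2(a\wedge1)$. Since $s^2\le Q/\nu$, these two cases contribute at most $K\delta^2$ to the expectation in (2.4), by the Cauchy–Schwarz inequality.

By Proposition 2.1, the rest of that expectation is at most $K\delta^2$ times
$$
\int_0^1a^{-1/16}\Big(m_1+2+\log\frac1a\Big)^{1-\epsilon}da+(m_1+2)^{1-\epsilon}\int_1^\infty e^{-ca/(m_1+2)}\frac{da}a+\frac{1+\log p}{p}.
$$
This is at most $K(m_1+2)^{1-\epsilon}\log(m_1+2)\le K(m_1+1)^{1-\gamma}$. □

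**Corollary 2.1.** *Under the assumptions of Theorem 2.1, the following statements hold.*

1. *There is $m^*(\kappa)$ such that $\mathrm{FDR}\le\alpha$ whenever $m_1\ge m^*(\kappa)$.*
2. *There is an absolute $\delta_0>0$ such that, if $\delta\le\delta_0$, then $\mathrm{FDR}\le\alpha$ for every $\boldsymbol\beta\ne0$.*
3. *For every $\boldsymbol\beta$, $\mathrm{FDR}\le\alpha(1+K/p)$.*

*Proof.* The quantity $K_\kappa\kappa^2(m+1)^{1-\gamma}-m$ is bounded above in $m$ and is negative for large $m$. This gives the first and third statements. For the second, take $\kappa=2$ and $\delta_0=\min\{1/2,(2K_2)^{-1/2}\}$. □

**Remark 2.1.** If $p$ is fixed and $n^{-1}\boldsymbol X^{\mathrm T}\boldsymbol X$ has a positive definite diagonal limit, then $\delta\to0$. For Gaussian errors and $\alpha\le1/2$, (2.3) therefore recovers the upper bound in [18, Theorem 2.1], uniformly in $\boldsymbol\beta$ and with a rate.

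**Remark 2.2.** Let the rows of $\boldsymbol X$ be independent $N(0,\boldsymbol C)$ vectors, independent of $\boldsymbol\varepsilon$. Suppose that $\boldsymbol C$ has bounded condition number and that $p/n$ is bounded away from one. The singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [6, Theorem II.13]. Hence (2.1) holds with a fixed $\kappa$ outside an event of probability exponentially small in $n$, and Theorem 2.1 applies conditionally on $\boldsymbol X$. This includes autoregressive designs of the kind simulated in [18].

**Remark 2.3.** The factor $\delta^2$ has the right order. Take $p=2$, a case studied in [12], with $\sigma$ known, $\mu_1=0$ and $\Pi(z_k)=k\alpha/2$. Put $f(x)=\mathbf 1\{|x|\ge z_1\}-\frac12\mathbf 1\{|x|\ge z_2\}$. By (2.2) and Mehler's formula,
$$
\mathrm{FDR}-\frac\alpha2=\mathrm E[f(Z_1)\mathbf 1\{|Z_2|<z_2\}]=\frac{\delta^2}2\,\mathrm E\{f(Z_1)Z_1^2\}\,\frac{\partial^2}{\partial\mu_2^2}\mathrm P(|Z_2|<z_2)+O(\delta^4).
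$$
Both factors are positive when $\mu_2\ge z_2+1$. Moreover, the examples in [7, 10] show that the restriction on $\delta$ in Corollary 2.1(2) cannot be dropped.

## 3 Theoretical properties of the number of selections

We prove Proposition 2.1 by writing the statistics as independent noise around random means. This is a familiar device, used for BH in [10, 16]. The main step is Lemma 3.2. It uses the symmetry of $R$ to bound mixed derivatives by linear forms in the correlations, which can then be summed using the operator norm.

Put $\lambda=1/(2\kappa)$. Admissibility gives $y\ge0.3$ and $z_k\ge0.3$. Since $e^{x^2/2}\Pi(x)$ is decreasing, it also gives
$$
y^2\le z_k^2+2\log(3kb),\qquad z_k^2\le z_{k'}^2+2\log(3k'/k)\quad(k\le k'),\qquad z_k\le Ky\quad(k\ge a). \tag{3.1}
$$
For $\xi\sim N(m,w')$, $z\ge0$ and $w>0$, a direct Gaussian integration gives
$$
\mathrm E\exp\Big\{-\frac{(z-|\xi|)_+^2}{2w}\Big\}\le4\exp\Big\{-\frac{(z-|m|)_+^2}{2(w+w')}\Big\}. \tag{3.2}
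$$

**Lemma 3.1** (See [4, Theorem 1])**.** *If the correlation matrix of a Gaussian vector $(\xi_j)$ has norm at most $q$, then $\mathrm E\prod_jf_j(\xi_j)\le\prod_j\|f_j(\xi_j)\|_q$ for all nonnegative measurable $f_j$.*

Applying this to $e^{xf_j}$, with $f_j$ bounded, and expanding at $x=0$ yields
$$
\operatorname{Var}\sum_jf_j(\xi_j)\le q\sum_j\operatorname{Var}f_j(\xi_j). \tag{3.3}
$$

### 3.1 Independent statistics

Under $\mathrm P_\theta$, let $W$ have $p-1$ independent coordinates $W_j\sim N(\theta_j,\lambda)$. Put $H(\theta)=\mathrm E_\theta\,\psi_a(R(W))$ and
$$
R^+=\max\{k\le p:N_k(W)+6\ge k\},\qquad R^-=\max\{k\le p:N_k(W)-4\ge k\},
$$
where an empty maximum is one. If at most five coordinates of $W$ are changed, $R$ stays in $[R^-,R^+]$. Define $\Omega=\psi_a(R^-)-\psi_a(R^+)$. Since $k\psi_a(k)$ is nondecreasing,
$$
0\le\Omega\le(a\wedge1)(1-R^-/R^+)\,\mathbf 1\{R^+>a\}. \tag{3.4}
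$$

Let $\varphi(d)=(1+d^2)e^{-d^2/(2\lambda)}$, which decreases on $[0,\infty)$, and put
$$
h_k(x)=\varphi\big(\operatorname{dist}(|x|,[z_k,z_1])\big)\ \le\ \bar h_k(x)=\varphi\big((z_k-|x|)_+\big).
$$
With $\chi_x(t)=\operatorname{sgn}(t)\mathbf 1\{|t|>x\}$, define for a vector $v$
$$
B_v(x)=\sum_jv_j\chi_x(\theta_j),\qquad U_k(v)=\int_0^\infty h_k(x)\,|B_v(x)|\,dx.
$$
The quantities $h_k$, $\bar h_k$ and $U_k$ increase with $k$. By (3.1), $\int_0^\infty h_k\le K\sqrt{\log(2k)}$. Write $\partial_v=\sum_jv_j\partial_j$.

**Lemma 3.2.** *For every $\theta$ and $l\ne j$, we have $\theta_j\partial_jH\le0$ and*
$$
|\partial_jH|\le K\,\mathrm E_\theta\big[\Omega\, e^{-(z_{R^+}-|\theta_j|)_+^2/(2\lambda)}\big], \tag{3.5}
$$
$$
\partial_j^2H\le K\,\mathrm E_\theta\big[\Omega\,\mathbf 1\{|\theta_j|>z_{R^+}\}\big],\qquad |\partial_l\partial_j^2H|\le K\,\mathrm E_\theta\big[\Omega\,\bar h_{R^+}(\theta_l)\bar h_{R^+}(\theta_j)\big]. \tag{3.6}
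$$
*If $u$ and $v$ have disjoint supports, then*
$$
|\partial_uH|\le K\,\mathrm E_\theta[\Omega\, U_{R^+}(u)],\qquad |\partial_u\partial_vH|\le K\,\mathrm E_\theta[\Omega\, U_{R^+}(u)U_{R^+}(v)]. \tag{3.7}
$$
*The second bound in (3.7) also holds for $|\partial_l\partial_u\partial_vH|$ if $l$ lies in neither support.*

*Proof.* To differentiate in at most five coordinates, replace these coordinates of $W$ by integration variables and differentiate their densities. Fix $W$ and put $k=R^+$. The integrand is symmetric in the integration variables and has oscillation at most $\Omega$. It depends on each variable only through the cell, in the partition of $[0,\infty)$ by $z_1,\dots,z_k$, that contains its absolute value.

Let $q_t$ be the vector of cell probabilities of $|N(t,\lambda)|$, and let dots denote derivatives in $t$. Put $d=\operatorname{dist}(|t|,[z_k,z_1])$. The entries of $\dot q_t$ and of $\ddot q_t$ sum to zero, so in bounding their $\ell_1$ norms we may omit the cell containing $|t|$ at the cost of a factor two. Leaving that cell requires noise of size at least $d$. Therefore
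$$
\|\dot q_t\|_1\le Ke^{-d^2/(2\lambda)},\qquad\|\ddot q_t\|_1\le Kh_k(t).
$$
The integral against a signed measure of total mass zero is at most $\Omega$ times its norm. This gives (3.5) and the second part of (3.6).

As a function of one variable $x_j$, the integrand is a constant minus $\sum_{k'\le k}d_{k'}\mathbf 1\{|x_j|\ge z_{k'}\}$, with $d_{k'}\ge0$ and $\sum d_{k'}\le\Omega$. The function $t\mapsto\mathrm P(|N(t,\lambda)|\ge z)$ increases with $|t|$. Its second derivative is bounded, and is nonnegative for $|t|\le z$. This gives the sign of $\partial_jH$ and the first part of (3.6).

For (3.7) we may assume that all $\theta_j\ge0$, because $H$ is even in each coordinate. Order the support of $u$ so that $\theta_{j_1}\le\theta_{j_2}\le\cdots$, and put $\theta_{j_0}=0$ and $\partial_{j_0}=0$. Summation by parts gives
$$
\partial_u=\sum_{m\ge1}\Big(\sum_{m'\ge m}u_{j_{m'}}\Big)(\partial_{j_m}-\partial_{j_{m-1}}).
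$$
The $m$th coefficient equals $B_u(x)$ for $x$ between $t'=\theta_{j_{m-1}}$ and $t=\theta_{j_m}$. For $m\ge2$, the $m$th operator replaces $q_t\otimes q_{t'}$ by $\dot q_t\otimes q_{t'}-q_t\otimes\dot q_{t'}$. Against a symmetric integrand, this has the same effect as
$$
\dot q_t\otimes q_{t'}-\dot q_{t'}\otimes q_t=(\dot q_t-\dot q_{t'})\otimes q_{t'}-\dot q_{t'}\otimes(q_t-q_{t'}).
$$
This signed measure has mass zero and norm at most $K\int_{t'}^th_k$. For $m=1$ the same bound holds because $\dot q_0=0$. Summing over $m$ proves the first part of (3.7).

For the second part, decompose both $\partial_u$ and $\partial_v$ in this way. They act on disjoint coordinates, so the norms multiply. The operator $\partial_l$ adds a fifth coordinate and a bounded factor. □

**Lemma 3.3.** *For every $\theta$ and every power of two $L<2p$,*
$$
\mathrm E_\theta\big[(1-R^-/R^+)\mathbf 1\{L/2<R^+\le L\}\big]\le KL^{-1/4}.
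$$

*Proof.* We may assume $L\ge8$. Put $l=L/4$ and $l'=L\wedge p$. Let $a_j$, $b_j$ and $d_j$ be the probabilities that $|W_j|$ lies in $[z_l,\infty)$, $[0,z_{l'})$ and $[z_{l'},z_l)$, respectively. If $\sum a_j>4L$, then $R^+\le L$ forces $N_l<L$, which has probability at most $1/L$ by Chebyshev's inequality. So assume $\sum a_j\le4L$.

By (3.1), $z_l^2-z_{l'}^2\le2\log12$. The ratio $\mathrm P(N(t,\lambda)\ge z_l)/\mathrm P(N(t,\lambda)\ge z_{l'})$ increases with $t$ and is at least $c$ at $t=0$. Hence $d_j\le Ka_j$. Also
$$
d_j\le e^{-(|\theta_j|-z_l)_+^2/(2\lambda)},\qquad b_j\ge c\,e^{-\{(|\theta_j|-z_{l'})_++0.3\}^2/(2\lambda)},
$$
so $d_j^2\le Kb_j$. If $b_j\le a_j$, then $a_j\ge c$, because the three probabilities sum to one. In all cases, therefore, $d_j^2\le Ka_j(a_j\wedge b_j)$. With $T=\sum_ja_j\wedge b_j$, this gives $\sum_jd_j\le K\sqrt{LT}$.

Let $f(N)$ be the largest $k\in[l,l']$ with $N_k\ge k$, or $l$ if there is none. Put $Y=f(N+6)-f(N-4)\ge0$. On the event in the lemma, $Y=R^+-(R^-\vee l)$, so $1-R^-/R^+\le4Y/L$. Since $N_l\le N_k\le N_{l'}$ for $l\le k\le l'$, we have $Y\le10+N_{l'}-N_l$. Hence
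$$
\mathrm E_\theta Y\le10+K\sqrt{LT}.
$$

For a second bound we use the classical extraction of fair coins. With probability $2(a_j\wedge b_j)$, let a fair coin decide whether $|W_j|\ge z_l$ or $|W_j|<z_{l'}$. Condition on which coordinates use a coin and on the values of the others. Then all $N_k$ with $l\le k\le l'$ are constants plus one common $\operatorname{Bin}(T',1/2)$ variable, where $T'$ is the number of coins. Shifting this variable by ten changes its law by at most $K(T'+1)^{-1/2}$ in total variation. Moreover $\mathrm E(T'+1)^{-1}=\int_0^1\mathrm Ex^{T'}dx\le1/(2T)$. Thus $\mathrm E_\theta Y\le KL/\sqrt T$.

The smaller of the two bounds is at most $KL^{3/4}$. □

### 3.2 Interpolation between the two signs of a null statistic

Fix $i\in\mathcal N$. All other indices range over $I_i=\{1,\dots,p\}\setminus\{i\}$, and we suppress the dependence on $i$. For a vector $v$ and a set $E$, let $v_E$ be $v$ with its entries outside $E$ set to zero.

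Put $r_j=\Sigma_{ij}$ and $V=\Sigma_{I_iI_i}-rr^{\mathrm T}$. Then $|r|\le\delta$ and $|r_j|\le1-2\lambda$. The eigenvalues of $V$ lie in $[1/\kappa,\kappa]$, since $V^{-1}$ is a principal submatrix of $\Sigma^{-1}$.

Let $\eta\in(0,\lambda/2]$ depend only on $\kappa$ and be small enough for Lemmas 3.4 and 3.5 below. Define
$$
S=\{l\in\mathcal N:|r_l|>\eta\},\qquad J=I_i\setminus S,\qquad S'=\{j\in\mathcal N\cap J:|\Sigma_{lj}|>\eta\text{ for some }l\in S\}.
$$
Each row of $\Sigma-I$ has norm at most $\delta$. Hence $|S\cup S'|\le K\delta^2$, and each $l$ belongs to $S$ for at most $K$ values of $i$. For $l\in S$, let $V_l$ be the $l$th row of $V$ restricted to $J$. Then $|V_l|\le2\delta$.

For $\tau\in[-1,1]$, put $e^\tau=r_S+\tau r_J$, and let $V^\tau$ be $V$ with its $S\times J$ and $J\times S$ blocks multiplied by $\tau$. It is a convex combination of $V$ and a sign conjugate of $V$, so its eigenvalues also lie in $[1/\kappa,\kappa]$. Under $\mathrm P^\tau$, let
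$$
\theta=\mu_{-i}+ye^\tau+\xi,\qquad\xi\sim N(0,V^\tau-\lambda I),
$$
and let $W$ have law $\mathrm P_\theta$ given $\theta$. Then $\operatorname{Var}\xi_j=1-\lambda-r_j^2\in[\lambda,1-\lambda]$. Lemma 3.1 applies to $\theta$ and to $W$ with $q=2\kappa^2$.

For $\tau=1$, $W$ has the law of $Z_{-i}$ given $Z_i=y$. For $\tau=-1$, it has the law of $Z_{-i}$ given $Z_i=-y$, after the signs of the coordinates in $S$ are changed. Therefore
$$
2\Gamma_i'(y)=\sum_{\tau=\pm1}\mathrm E^\tau\partial_{e^\tau}H(\theta). \tag{3.8}
$$

**Lemma 3.4.** *For each $i$ and $\tau$ there is a set $G$ with $\mathrm P^\tau(\theta\notin G)\le Kp^{-2}$ such that $\mathrm P_\theta(R^+>x)\le Ke^{-cx/M}$ for all $\theta\in G$ and $x>0$.*

*Proof.* We may assume that $p$ is large, since otherwise $G=\emptyset$ will do. Fix $k$, and put $z=z_k$ and $\pi_j=\mathrm P_\theta(|W_j|\ge z)$. By (3.1), at most $Ky^2/z^2\le K\log(3kb)$ indices satisfy $y|r_j|>\eta z$. Let $\sum'$ run over the remaining null indices.

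For such an index, $W_j$ has a mean $m$ with $|m|\le y|r_j|\le\eta z$, and variance at most one. Taylor's formula gives
$$
\mathrm E^\tau\pi_j\le\mathrm P(|N(m,1)|\ge z)\le\Pi(z)+Km^2/z^2.
$$
Hence $\sum'\mathrm E^\tau\pi_j\le3k/4+K\log(3kb)$. By (3.2), for small $\eta$ there is $c_1>0$ with
$$
\mathrm E^\tau\pi_j^2\le K\exp\{-(1-\eta)^2z^2/(2-\lambda)\}\le K(k/p)^{1+c_1}.
$$
Since $0\le\pi_j\le1$, Lemma 3.1 and the usual Bennett argument give, for $x>0$,
$$
\mathrm P^\tau\Big\{{\sum}'(\pi_j-\mathrm E^\tau\pi_j)>\frac k{10}+K'\Big\}\le\exp\Big\{-x\Big(\frac k{10}+K'\Big)+K(e^{qx}-1-qx)\,k\Big(\frac kp\Big)^{c_1}\Big\}.
$$
For $k\le\sqrt p$, choose $e^{qx}=p^{c_1/2}$. For $k>\sqrt p$, choose $x$ to be a small constant. With $K'$ a large constant, the bound is at most $Kp^{-3}$ in both cases.

Let $G$ be the set where none of these $p$ events occurs. Count each omitted index, null or active, as one. On $G$ we then have $\mathrm E_\theta N_k\le0.9k+KM$ for all $k$. Chernoff's inequality gives $\mathrm P_\theta(N_k+6\ge k)\le e^{KM-ck}$. Summing over $k>x$ gives $\mathrm P_\theta(R^+>x)\le\min(1,e^{KM-cx})\le e^{K-cx/M}$. □

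Call a power of two $L$ a *level* if $a<L<2p$. A subscript $L$ on $z$, $h$, $\bar h$, $U$ or $f$ means $L\wedge p$. Combine (3.4) with the geometric mean of the bounds in Lemmas 3.3 and 3.4. For a small enough $c$, this gives, for $\theta\in G$,
$$
\mathrm E_\theta[\Omega\,\mathbf 1\{L/2<R^+\le L\}]\le\omega_L:=K\zeta L^{-1/8}e^{-cL/M},\qquad\zeta:=(a\wedge1)e^{-ca/M}.
$$
Write $\mathrm E_*[\,\cdot\,]=\mathrm E^\tau[\mathbf 1_G\,\Omega\,\cdot\,]$. If $f_k(\theta)\ge0$ increases with $k$, then
$$
\mathrm E_*f_{R^+}\le\sum_L\omega_L\,\mathrm E^\tau f_L,\qquad\text{and in particular}\quad\mathrm E_*1\le K\zeta. \tag{3.9}
$$
On the event $\{R^+>x\}$ only the levels $L>x$ appear. Finally, define the seminorm
$$
\|v\|_*^2=2^{-p}\sum_{E\subseteq\{1,\dots,p\}}\mathrm E_*\,U_{R^+}(v_E)^2.
$$
All estimates below are uniform in $\tau$.

### 3.3 Null coordinates

Put $\Delta_L=(Lb)^{1/16}L/p$. Summing over powers of two gives
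$$
p\sum_L\omega_L\Delta_L\le K\zeta\, b^{1/16}M^{15/16}. \tag{3.10}
$$

**Lemma 3.5.** *For every level $L$, the following bounds hold.*

(a) *$\mathrm P^\tau(|\theta_j|>z_L)\le K\Delta_L$ for $j\in\mathcal N\cap J$.*

(b) *$\mathrm E^\tau U_L(v)^2\le K|v|^2\Delta_L$ if $v$ is supported on $\mathcal N\cap J$.*

(c) *$\mathrm E^\tau\bar h_L(\theta_l)\bar h_L(\theta_j)\le K\Delta_L$ for $l\in S$ and $j\in(\mathcal N\cap J)\setminus S'$.*

(d) *$\mathrm E^\tau\exp\{-(z_L-|\xi_j|)_+^2/(2\lambda)\}\le Ky\Delta_L$ for every $j$.*

*Proof.* Write $z=z_L$ and $\Lambda=3Lb$. By (3.2) and (3.1), the left side of (d) is at most $4e^{-z^2/2}\le Kz\Pi(z)\le KyL/p$.

For (a)–(c), it suffices to prove bounds with $\Delta_L$ replaced by
$$
\Lambda^{1/32}\exp(2\eta y^2-\rho_\eta z^2),\qquad\text{where }\lim_{\eta\to0}\rho_\eta>1/2. \tag{3.11}
$$
Indeed, $e^{2\eta y^2}\le\Lambda^{4\eta}e^{2\eta z^2}$ by (3.1). For small $\eta$, (3.11) is therefore at most $K\Lambda^{1/16}\Pi(z)\le K\Delta_L$.

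For $j\in\mathcal N\cap J$, the mean of $\theta_j$ has absolute value at most $y|r_j|\le\eta y$. For $x\ge0$ we have $(x-\eta y)_+^2\ge(1-\eta)x^2-\eta y^2$. Hence
$$
\mathrm P^\tau(|\theta_j|>x)\le2\varrho(x),\qquad\varrho(x):=\exp\Big\{\eta y^2-\frac{(1-\eta)x^2}{2(1-\lambda)}\Big\}.
$$
This proves (a).

Next, $|\mathrm E^\tau\chi_x(\theta_j)|\le\mathrm P^\tau(|\xi_j-x|\le y|r_j|)\le Ky|r_j|\sqrt{\varrho(x)}$. Together with (3.3), this gives $\|B_v(x)\|_2\le Ky|v|\sqrt{\varrho(x)}$. Use Minkowski's inequality and $\varphi(d)\le Ke^{-(1-\eta)d^2/(2\lambda)}$ to obtain
$$
\mathrm E^\tau U_L(v)^2\le Ky^2|v|^2\Big(\int_0^\infty\bar h_L\sqrt\varrho\Big)^2\le K|v|^2\exp\Big\{2\eta y^2-\frac{(1-\eta)z^2}{2-\lambda}\Big\}.
$$
This proves (b).

In (c), $|V^\tau_{lj}|\le2\eta$, so Lemma 3.1 applies to $(\theta_l,\theta_j)$ with exponent $q'=1+2\eta/\lambda\le2$. Since $\varphi(d)^{q'}\le Ke^{-d^2/(2\lambda)}$, (3.2) gives
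$$
\|\bar h_L(\theta_j)\|_{q'}\le K\exp\Big\{\eta y^2-\frac{(1-\eta)z^2}{2q'}\Big\},\qquad\|\bar h_L(\theta_l)\|_{q'}\le K\exp\Big\{-\frac{(z-(1-2\lambda)y)_+^2}{64}\Big\}.
$$
By (3.1),
$$
(z-(1-2\lambda)y)_+^2\ge(2\lambda z-\sqrt{2\log\Lambda})_+^2\ge2\lambda^2z^2-2\log\Lambda.
$$
The second norm is thus at most $K\Lambda^{1/32}e^{-\lambda^2z^2/32}$, and the product has the form (3.11). □

### 3.4 Active coordinates

Call $i\in\mathcal N$ *ordinary* if $y|r_{\mathcal A}|\le M^\epsilon$, and let $\sum_i^\circ$ run over the ordinary indices. For every $i\in\mathcal N$, define
$$
F=S\cup S'\cup\{j\in\mathcal A:y|r_j|>1\},\qquad u=r_{I_i\setminus F},\qquad\mathcal V=\{r_J\}\cup\{V_l:l\in S\}.
$$

**Lemma 3.6.** *There are numbers $\bar w_j$, $j\in\mathcal A$, not depending on $i$, with $\sum_j\bar w_j\le2M^{39/40}$ and*
$$
\mathrm E_*\,\bar h_{R^+}(|\mu_j+\xi_j|+1)\le K\zeta\,\bar w_j\qquad\text{for every ordinary }i. \tag{3.12}
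$$
*Moreover,*
$$
{\sum_i}^\circ\|u_{\mathcal A}\|_*^2\le K\zeta\delta^2M^{39/40+2\epsilon}\log M,\qquad{\sum_i}^\circ\sum_{v\in\mathcal V}\|v_{\mathcal A}\|_*^2\le K\zeta\delta^2M^{1+2\epsilon}. \tag{3.13}
$$

*Proof.* Fix $E\subseteq\{1,\dots,p\}$ and put $E'=E\cap\mathcal A$. For $j\in\mathcal A$, let
$$
g_j(x)=\mathrm E\,\chi_x\big(N(\mu_j,1-\lambda)\big),\qquad w_j(x)=\exp\Big\{-\frac{(x-|\mu_j|)_+^2}{3(1-\lambda)}\Big\}.
$$
These functions do not depend on $i$, and $|g_j|\le Kw_j$. The mean and variance of $\theta_j$ differ from $\mu_j$ and $1-\lambda$ by at most $y|r_j|$ and $r_j^2$. By the mean value theorem,
$$
|\mathrm E^\tau\chi_x(\theta_j)-g_j(x)|\le Ky|r_j|. \tag{3.14}
$$
If $y|r_j|\le1$, the right side of (3.14) may be multiplied by $w_j(x)$, and also $\operatorname{Var}\chi_x(\theta_j)\le Kw_j(x)$.

For ordinary $i$ and $v\in\mathcal V$, (3.3) and (3.14) give
$$
\|B_{v_{E'}}(x)\|_2\le|\langle v,g_{E'}(x)\rangle|+KM^\epsilon|v_{\mathcal A}|.
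$$
On $\mathcal A$, the vector $r$ is row $i$ of $\Sigma-I$, and $V_l$ is row $l$ minus $r_l$ times row $i$. Each row occurs at most $K$ times as $i$ and $v$ vary. Since $\|\Sigma-I\|=\delta$, we obtain
$$
{\sum_i}^\circ\sum_{v\in\mathcal V}\|B_{v_{E'}}(x)\|_2^2\le K\delta^2M^{1+2\epsilon}.
$$
Now use $U_k^2\le(\int h_k)(\int h_kB^2)$, (3.9) and $\sum_L\omega_L\log(2L)\le K\zeta$. Averaging over $E$ proves the second part of (3.13).

For $u$ we retain the weights $w_j$. Each active coordinate omitted from $u$ satisfies $|r_j|\le yr_j^2$. Therefore
$$
\|B_{u_{E'}}(x)\|_2\le|\langle r,g_{E'}(x)\rangle|+Ky\sum_{j\in\mathcal A}r_j^2w_j(x)+K\Big(\sum_{j\in\mathcal A}r_j^2w_j(x)\Big)^{1/2}.
$$
For ordinary $i$, the middle term is at most $KM^\epsilon$ times the last square root. Thus $\sum_i^\circ\|B_{u_{E'}}(x)\|_2^2\le K\delta^2M^{2\epsilon}\sum_jw_j(x)$.

Put $w_{jk}=\exp\{-(z_k-|\mu_j|)_+^2/4\}$. The inequality
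$$
\frac{(z_k-x)_+^2}{\lambda}+\frac{(x-|\mu_j|)_+^2}{1-\lambda}\ge(z_k-|\mu_j|)_+^2
$$
gives $\int_0^\infty h_kw_j\le K\sqrt{\log(2k)}\,w_{jk}$. Using also (3.2), we get
$$
{\sum_i}^\circ\mathrm E^\tau U_k(u_{E'})^2\le K\delta^2M^{2\epsilon}\log(2k)\sum_{j\in\mathcal A}w_{jk},\qquad\mathrm E^\tau\bar h_k(|\mu_j+\xi_j|+1)\le Kw_{jk}. \tag{3.15}
$$

Put $k_0=\lceil M^{1/4}\rceil\wedge p$, $d=\sqrt{(\log M)/10}$ and $\mathcal B=\{j\in\mathcal A:|\mu_j|\ge z_{k_0}-d\}$. Define
$$
\bar w_j=M^{-1/40}+\mathbf 1\{j\in\mathcal B,\ |\mathcal B|\le M^{1/2}\}.
$$
We verify (3.12) and the first part of (3.13) separately on the events $\{R^+>k_0\}$ and $\{R^+\le k_0\}$.

On the first event only levels $L>M^{1/4}$ occur. For these levels $\sum\omega_L\log(2L)\le K\zeta M^{-1/40}$, so (3.15) with $w_{jk}\le1$ suffices.

On the second event, suppose first that $|\mathcal B|\le M^{1/2}$. Then $w_{jk_0}\le\bar w_j$. So (3.15) at $k=k_0$, together with $\sum_L\omega_L\le K\zeta$, suffices.

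Suppose instead that $|\mathcal B|>M^{1/2}$. We claim that $\mathrm P^\tau(R^+\le k_0)\le KM^{-3}$ for ordinary $i$. We may assume that $M$ is large, and then $k_0<p$. All but $M^{2\epsilon}+K$ indices in $\mathcal B$ satisfy $y|r_j|\le1$ and $r_j^2\le1/2$. For these indices,
$$
\mathrm P^\tau(|W_j|\ge z_{k_0})\ge1-\Phi(\sqrt2(d+1))\ge cM^{-1/8}.
$$
Lemma 3.1 gives $\mathrm E^\tau e^{-N_{k_0}}\le\exp(-cM^{3/8})$. Since $R^+\le k_0$ implies $N_{k_0}\le k_0$, the claim follows from Markov's inequality.

On $\{R^+\le k_0\}$ we have $\Omega\le K\zeta$ by (3.4). We also have $\bar h_{R^+}\le1$ and $U_{R^+}(u_{E'})^2\le KM(\log M)|r_{\mathcal A}|^2$. As $\sum_i|r_{\mathcal A}|^2\le\delta^2M$, the claim gives both required bounds in this case. □

### 3.5 Proof of Proposition 2.1

For ordinary $i$, write (3.8) as
$$
2\Gamma_i'(y)=\sum_{\tau=\pm1}\sum_{j\in F}\mathrm E^\tau e_j^\tau\partial_jH+\int_{-1}^1\frac d{d\tau}\mathrm E^\tau\partial_uH\,d\tau. \tag{3.16}
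$$
We differentiate the Gaussian expectation in its mean and covariance, the latter by Price's identity [11]. This gives
$$
\frac d{d\tau}\mathrm E^\tau\partial_uH=\mathrm E^\tau\Big[y\,\partial_u\partial_{r_J}H+\sum_{l\in S}\partial_l\partial_u\partial_{V_l}H\Big]. \tag{3.17}
$$
For the other $i$, write instead
$$
2\Gamma_i'(y)=\sum_{\tau=\pm1}\mathrm E^\tau\Big[\sum_{j\in S\cup S'}e_j^\tau\partial_jH+\tau\,\partial_{r_{\mathcal A}}H+\tau\,\partial_{u_{\mathcal N}}H\Big]. \tag{3.18}
$$
We divide by $y\ge0.3$, sum over $i$, and bound each contribution from above.

*Step 1: the complement of $G$.* Directional derivatives of $H$ of order at most three are bounded by $K(a\wedge1)$ times the product of the norms of the directions. Also $\sum_{j\in F}|r_j|\le Ky\delta^2$, and $y\delta>1$ if $i$ is not ordinary. So the total integrand in each of (3.16)–(3.18) is at most $Ky\delta^2(a\wedge1)$. By Lemma 3.4, the event $\theta\notin G$ contributes at most $K\delta^2(a\wedge1)/p$ to $D$. From now on all expectations are restricted to $G$.

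*Step 2: the first derivatives $e_j^\tau\partial_jH$.* Such a term is nonpositive unless $e_j^\tau\theta_j<0$. In that case $|\theta_j|\le|\theta_j-ye_j^\tau|=|\mu_j+\xi_j|$, and we apply (3.5).

For $j\in S\cup S'$, use (3.9), Lemma 3.5(d), (3.10) and $|S\cup S'|\le K\delta^2$. The total contribution is at most $K\zeta\delta^2b^{1/16}M^{15/16}$.

For $j\in F\cap\mathcal A$ and ordinary $i$, use $|r_j|/y\le r_j^2$, (3.12) and $\sum_{i\in\mathcal N}\Sigma_{ij}^2\le\delta^2$. The total contribution is at most $K\zeta\delta^2M^{39/40}$.

*Step 3: the diagonal terms of (3.17).* These are $yu_j^2\partial_j^2H$ and $u_jV_{lj}\partial_l\partial_j^2H$ for $j\notin F$. We apply (3.6).

For null $j$, use Lemma 3.5(a) and (c), together with $|u|^2+\sum_{l\in S}|u||V_l|\le K\delta^2$. By (3.10), the total is at most $K\zeta\delta^2b^{1/16}M^{15/16}$.

For active $j\notin F$ we have $|\theta_j|\le|\mu_j+\xi_j|+1$, so (3.12) applies. For each such $j$, $\sum_i(u_j^2+\sum_{l\in S}|u_jV_{lj}|)\le K\delta^2$. The total is at most $K\zeta\delta^2M^{39/40}$.

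*Step 4: the off-diagonal terms of (3.17).* We use the standard decoupling identity
$$
\sum_{j\ne j'}u_jv_{j'}\partial_j\partial_{j'}=4\cdot2^{-p}\sum_E\partial_{u_E}\partial_{v_{E^c}}.
$$
By (3.7) and the Cauchy–Schwarz inequality, the contribution for each $\tau$ is at most $K\sum_i^\circ\sum_{v\in\mathcal V}\|u\|_*\|v\|_*$. Lemma 3.5(b) and (3.10) give
$$
\sum_{i\in\mathcal N}\Big(\|u_{\mathcal N}\|_*^2+\sum_{v\in\mathcal V}\|v_{\mathcal N}\|_*^2\Big)\le K\zeta\delta^2b^{1/16}M^{15/16}. \tag{3.19}
$$
Combine this with (3.13) and apply the Cauchy–Schwarz inequality over $i$. The contribution is at most
$$
K\zeta\delta^2b^{1/16}M^{79/80+2\epsilon}\sqrt{\log M}\le K\zeta\delta^2b^{1/16}M^{1-\epsilon},
$$
because $3\epsilon<1/80$.

*Step 5: the last two terms of (3.18).* Here $1/y\le M^{-\epsilon}|r_{\mathcal A}|$. On $G$, the standard deviation of $\psi_a(R(W))$ under $\mathrm P_\theta$ is at most $(a\wedge1)\mathrm P_\theta(R^+>a)^{1/2}\le K\zeta$. Differentiating the density of $W$ therefore gives $|\partial_{r_{\mathcal A}}H|\le K\zeta|r_{\mathcal A}|$. By (3.7) and (3.9), $\mathrm E^\tau\mathbf 1_G|\partial_{u_{\mathcal N}}H|\le K\zeta^{1/2}\|u_{\mathcal N}\|_*$. The contribution is thus at most
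$$
K\sum_{i\in\mathcal N}\big(\zeta M^{-\epsilon}|r_{\mathcal A}|^2+\|u_{\mathcal N}\|_*^2\big)\le K\zeta\delta^2b^{1/16}M^{1-\epsilon},
$$
by $\sum_i|r_{\mathcal A}|^2\le\delta^2m_1$ and (3.19).

Adding the five steps and recalling that $\zeta=(a\wedge1)e^{-ca/M}$ proves the proposition. □

## 4 Conclusion

For Gaussian errors, $\alpha\le1/2$, and a variance that is known or estimated with enough degrees of freedom, the BH selection procedure does not need an orthogonal design. A bound on the condition number gives the finite-sample inequality (2.3), and hence exact control at level $\alpha$ once the number of active predictors exceeds a constant.

Several limitations remain. The constants $A$, $m^*(\kappa)$ and $\delta_0$ have not been evaluated, and the values implicit in the proof are far too conservative to certify a particular data set. The exponent $\gamma$ has not been optimized. In the cases not covered by parts (1) and (2) of Corollary 2.1, which include $\boldsymbol\beta=0$, we obtain only $\alpha(1+K/p)$. Extensions to non-Gaussian errors and to $p>n$ are left open.
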